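# UNIFORM CENTRAL LIMIT THEOREMS AND MINIMAX LIMITS FOR ENTROPIC INFORMATION FUSION ON THE TORUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropic fusion selects a transformation of the data by optimizing an estimated entropy, so the estimation error must be controlled for all transformations at once. We do this for k-nearest neighbor (k-NN) estimators with smooth weights, when the transformed data have β-Hölder densities, bounded away from zero, on the d-dimensional torus. We prove a maximal inequality and a functional central limit theorem (CLT) for transformation classes that may be infinite dimensional.

The theory is sharp for additive warps in a Hölder ball with metric entropy exponent α < 1. Some estimator matches the oracle that knows the densities, uniformly and to order $o(n^{-1/2})$, if and only if $\beta>(d+\alpha)/4$. In that case, for $C_0\log n\le k\ll n^{1-d/(4\beta)}$, the k-NN estimator obeys the functional CLT if and only if $k\gg n^{\alpha/(d+\alpha)}$. If $\beta>\max\{\alpha/2,(d-\alpha)/4\}$, the minimax rate for estimating the optimized entropy is $n^{-1/2}+n^{-4\beta/(4\beta+d+\alpha)}$.

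***Index Terms*—** Information fusion, entropy estimation, weighted k-NN estimators, functional central limit theorem, minimax rates

## 1. INTRODUCTION

Registration and related fusion procedures search over transformations of sensor data for the one with the best estimated entropy [3, 4]. The same sample is used for the search and for the estimate. An error bound for a fixed transformation therefore does not describe the result.

Sricharan, Raich and Hero [1] call for a large sample theory of fusion performance, and their abstract refers to a CLT holding jointly over the transformation space. The theorem they state concerns one density, with $k$ of order $\log n$. This leaves two questions. When does a k-NN entropy estimate satisfy a CLT uniformly over transformations? And how much accuracy does the search cost, whatever estimator is used?

We answer both for additive warps on the torus, in a range of smoothness specified below. The number of neighbors must dominate the metric entropy of the class at the scale of the neighbor distance. For arbitrary estimators, the search adds the metric entropy exponent α to the dimension: the classical smoothness threshold $d/4$ becomes $(d+\alpha)/4$.

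Section 2 describes two fusion tasks. Section 3 gives the maximal inequality and the CLT for general classes. Section 4 gives the matching lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2. FUSION TASKS

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with its flat distance. As in [1], the support has no boundary and densities are bounded below. Fix $\beta>0$ and $K\ge2$. Let $\mathcal F$ be the set of densities on $\mathbb T^d$ with $f\ge1/K$ and Hölder norm $\|f\|_{C^\beta}\le K$.

A reading is a pair $X=(U,Y)\in[0,1]^m\times\mathbb T^d$ from two sensors. The model $\mathcal P$ consists of the laws under which $U$ has a density bounded by $K$ and every conditional density of $Y$ given $U$ lies in $\mathcal F$. Fusion minimizes the entropy of the residual
$$T_g(X)=Y-g(U)\pmod 1 .$$

### 2.1. Linear alignment

Here $g(u)=\theta u$, where θ ranges over the unit ball of $d\times m$ matrices. The logarithm of the ε-covering number in supremum norm is $O(\log(2/\varepsilon))$.

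### 2.2. Nonrigid alignment

Here $g$ ranges over the unit ball of $C^s([0,1]^m,\mathbb R^d)$. The logarithm of the covering number is $O(\varepsilon^{-\alpha})$, where $\alpha=m/s$ [17, Theorem 2.7.1].

## 3. ENTROPY ESTIMATION

Nearest neighbor entropy estimation goes back to Kozachenko and Leonenko [5]. CLTs for a fixed density appear in [2, 6, 7]. Weights that cancel bias are used in [1, 8]. Berrett, Samworth and Yuan [9] prove efficiency of a weighted estimator when $\beta>d/2$, and they allow unbounded support. The threshold $d/4$ for integral functionals of one density is due to Birgé and Massart [10]; see also Laurent [11].

None of these results places a supremum over transformations inside the probability. To do so we subtract the linear part of the estimator and control the rest through second differences. This is in the spirit of degenerate U-process theory [12] and second order concentration [13].

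### 3.1. Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on any measurable space. Let $\mathcal T$ be a class of measurable maps into $\mathbb T^d$, with metric $\|T-T'\|=\sup_x|Tx-T'x|$. Let $\mathcal E(\varepsilon)$ be one plus the logarithm of the smallest size of an ε-net in $\mathcal T$. Put $\gamma=\min(\beta,1)$. We assume:

**(A)** Each $TX$ has a density $f_T\in\mathcal F$, and $\|f_T-f_{T'}\|_\infty\le K'\|T-T'\|^\gamma$.

Both tasks in Section 2 satisfy (A), because $f_{T_g}(z)=\mathbb E f(z+g(U)\mid U)$. The entropy and its oracle estimate are
$$H(T)=-\int f_T\log f_T,\qquad H^*(T)=-\frac1n\sum_{i=1}^n\log f_T(TX_i).$$

*Notation.* Constants $c,C,C_0>0$ depend only on $d,\beta,K,K'$ and, in the fusion tasks, on $m,s$. We write $Ph=\int h\,dP$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Throughout, $n$ is large, $C_0$ is a sufficiently large constant, and
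$$C_0\log n\le k\le n/\log n,\qquad r=(k/n)^{1/d},\qquad M=n/k .$$

### 3.2. Weighted estimators

We use weights with the following properties.

**(W)** $w_j=0$ unless $k/2\le j\le k$, and
$$\sum_jw_j=1,\qquad \sum_jw_j\frac{\Gamma(j+2l/d)}{\Gamma(j)}=0\ \ (1\le l\le\lfloor\beta\rfloor),\qquad \sum_j|w_{j+1}-2w_j+w_{j-1}|\le \frac{K'}{k^2}.$$

The moment conditions have the form used in [9]. The last condition says that the weights are smooth.

Such weights exist for large $k$ and suitable $K'$. Choose smooth functions $\varphi_l$ supported in $(1/2,1)$ and biorthogonal to the powers $t^{2l/d}$, $0\le l\le\lfloor\beta\rfloor$. Set $w_j=k^{-1}\sum_l a_l\varphi_l(j/k)$. After row $l$ is divided by $k^{2l/d}$, the matrix of the linear system for $(a_l)$ tends to the identity.

Let $R_{i,j}$ be the distance from $TX_i$ to its $j$-th nearest neighbor among the other transformed points. Let $c_d$ be the volume of the unit ball and ψ the digamma function. A bar denotes clipping to $[ar,br]$, where $a=\frac12(16Kc_d)^{-1/d}$ and $b=2(8K/c_d)^{1/d}$. The estimator is
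$$\hat H(T)=\frac1n\sum_{i=1}^n\sum_jw_j\left\{\log(c_d\bar R_{i,j}^{\,d})+\psi(n)-\psi(j)\right\}.$$

### 3.3. Main results and consequences

#### 3.3.1. Bias and fluctuations

Define
$$A_1=\int_0^1\!\sqrt{\mathcal E(rt)}\,dt,\qquad A_2=\int_0^1\!\min\{\mathcal E(rt),\sqrt{n\mathcal E(rt)}\}\,dt,\qquad A_3=\int_0^{r^\gamma}\!\!\sqrt{\mathcal E(t^{1/\gamma})}\,dt .$$

**Theorem 3.1.** *Under (A) and (W),*
$$\mathbb E\sup_{T\in\mathcal T}|\hat H(T)-H^*(T)|\le C\left(\frac{A_1}{\sqrt{nk}}+\frac{A_2}{n}+\frac{A_3}{\sqrt n}+r^{2\beta}\right).$$
*If also $k\ge C_0A_1^2$, then with probability at least $1-1/n$ no distance used by the estimator is clipped for any $T$.*

If $\mathcal E(\varepsilon)=O(\varepsilon^{-\alpha})$ with $0<\alpha<2\gamma$, integration gives
$$A_1\lesssim r^{-\alpha/2},\qquad A_3\lesssim r^{\gamma-\alpha/2},\qquad A_2\lesssim\begin{cases}r^{-\alpha},&\alpha<1,\\ r^{-1}n^{1-1/\alpha}\log n,&\alpha\ge1.\end{cases}\tag{1}$$

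#### 3.3.2. Central limit theorem

Let $\mathbb G$ be the centered Gaussian process on $\mathcal T$ with covariance $\operatorname{Cov}(\log f_T(TX),\log f_{T'}(T'X))$.

**Theorem 3.2.** *Assume (A), (W) and $\int_0^1\sqrt{\mathcal E(t^{1/\gamma})}\,dt<\infty$. If $A_1^2=o(k)$, $A_2=o(\sqrt n)$ and $k=o(n^{1-d/(4\beta)})$, then*
$$\sqrt n(\hat H-H)\Rightarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal T).\tag{2}$$
*The limit has uniformly continuous paths. The same conclusion holds without clipping.*

By (1), the theorem applies to every exponent $\alpha<2$ if β is large enough and $k=n^{1-\epsilon}$ with ε small.

The theorem also describes the optimized criterion. Suppose $\mathcal T$ is compact, and let $\mathcal T_*$ be the set of minimizers of $H$. If $h_n\to h$ uniformly and $h$ is continuous, then $\sqrt n\{\inf(H+h_n/\sqrt n)-\inf H\}\to\min_{\mathcal T_*}h$. Hence
$$\sqrt n\,(\inf\hat H-\inf H)\Rightarrow\min_{\mathcal T_*}\mathbb G .$$
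This limit is normal when the minimizer is unique up to translations of the torus.

## 4. LIMITS OF FUSION PERFORMANCE

### 4.1. Arbitrary estimators

Say that an estimator $\tilde H$ of the function $H$ *matches the oracle* if $\sqrt n\sup_T|\tilde H(T)-H^*(T)|\to0$ in probability, uniformly over $\mathcal P$. We use the condition
$$\alpha^2+d\alpha<2d.\tag{3}$$
It holds whenever $\alpha<1$, and it implies $\alpha<\min(d,2)$.

**Theorem 4.1.** *Consider nonrigid alignment.*

*(a) Under (3), some estimator matches the oracle if and only if $\beta>(d+\alpha)/4$. In that case $\hat H$ does so whenever $n^{\alpha/(d+\alpha)}\ll k\ll n^{1-d/(4\beta)}$.*

*(b) If $\alpha<1$ and $\beta>\max\{\alpha/2,(d-\alpha)/4\}$, then*
$$\inf_{\tilde H}\sup_{\mathcal P}\mathbb E\sup_T|\tilde H(T)-H(T)|\ \asymp\ \inf_{\tilde h}\sup_{\mathcal P}\mathbb E\big|\tilde h-\inf_TH(T)\big|\ \asymp\ n^{-1/2}+n^{-\frac{4\beta}{4\beta+d+\alpha}} .$$
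*The rate is attained by $\hat H$ and $\inf\hat H$ with $k\asymp n^{(4\beta+\alpha-d)/(4\beta+\alpha+d)}$. The lower bound holds for all $\beta>0$ and $\alpha\le d$.*

The lower bounds use only laws under which $Y-g(U)$ is independent of $U$ for some admissible $g$. The cost of the search is therefore present even when the alignment model is correct.

### 4.2. The number of neighbors

The next result holds at every law, not only in the worst case.

**Theorem 4.2.** *Fix any law in $\mathcal P$. Assume (W) and $C_0\log n\le k=o(n^{1-d/(4\beta)})$.*

*(a) For linear alignment with $\beta>d/4$, (2) holds if and only if $k/\log n\to\infty$.*

*(b) For nonrigid alignment with (3) and $\beta>(d+\alpha)/4$, (2) holds if and only if $k/n^{\alpha/(d+\alpha)}\to\infty$.*

The logarithmic order of $k$ adopted in [1] is thus exactly critical for linear alignment. At $k=\lceil C_0\log n\rceil$, our estimator satisfies the CLT on every finite set of transformations, but not on the whole family.

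## 5. CONCLUSION

We proved a functional CLT for smoothly weighted k-NN entropy estimates on the torus. For nonrigid alignment under (3), we found exactly how many neighbors it needs in the range considered, and showed that no estimator can match the oracle with less smoothness. Our results do not cover the estimator with a single nonzero weight, $k<C_0\log n$, or densities that approach zero. The exact thresholds remain open when (3) fails.

## APPENDIX A. PROOFS OF THEOREMS 3.1 AND 3.2

### A.1. Differences

For a finite configuration η of readings, let
$$S_T(\eta)=\sum_{x\in\eta}\sum_jw_j\log\big(c_d\bar R_j(x)^d\big),$$
where a missing neighbor is at distance ∞. Put $\eta_\nu=\{X_1,\dots,X_\nu\}$ and $\mu=\sum_jw_j\psi(j)-\psi(n)$. Then $\hat H(T)=S_T(\eta_n)/n-\mu$.

Let $D_xS(\eta)=S(\eta+x)-S(\eta)$. Write $x\sim_Tx'$ if $|Tx-Tx'|\le(2b+2)r$. For every $x$, we have $\Pr(X\sim_Tx)\le Ck/n$.

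In A.1 and A.2, either $S=S_T$ and $\rho=1$, or $S=S_T-S_{T'}$ with $\|T-T'\|\le\rho r$ and $0<\rho\le1$.

**Lemma A.1.** *For all $\eta,x,x'$, the difference $D_xS(\eta)$ is within $C\rho$ of a constant, and*
$$|D_xD_{x'}S(\eta)|\le C\rho\,k^{-1}1\{x\sim_Tx'\}.$$

*Proof.* Let $G_0(i)=\sum_{j>i}w_j$, and let $G_1,G_2$ be its first and second forward differences. These vanish for $i\ge k$. By (W), $G_l$ has total variation at most $Ck^{-l}$. Put
$$I_l(x,\eta,\tau)=d\int_{ar}^{br}G_l\big(\#\{y\in\eta:|Ty-Tx|\le t\}\big)\,1\{t\ge\tau\}\,\frac{dt}t .$$
The factor $G_l(\cdot)$ is a combination of the indicators $1\{t<R_j(x)\}$, with absolute coefficients summing to at most $Ck^{-l}$. Hence $|I_l|\le Ck^{-l}$. Order statistics are 1-Lipschitz in the maximum norm. So $I_l$ changes by at most $C\rho k^{-l}$ when τ and all distances change by at most $2\rho r$.

Write $\tau_{xy}=|Tx-Ty|$. Direct calculation gives
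$$D_xS_T=\log(c_d(ar)^d)+I_0(x,\eta,0)+\sum_{y\in\eta}I_1(y,\eta-y,\tau_{xy}),\tag{4}$$
$$D_xD_{x'}S_T=I_1(x,\eta,\tau_{xx'})+I_1(x',\eta,\tau_{xx'})+\sum_{y\in\eta}I_2(y,\eta-y,\tau_{xy}\vee\tau_{x'y}).$$
The second expression vanishes if $\tau_{xx'}>2br$.

A point $y$ contributes to either sum only if $\tau_{xy}\le br$ and fewer than $k$ other points lie within $\tau_{xy}$ of it. Following Stone [14], cover the space by finitely many cones with apex $Tx$ and angular diameter at most $60^\circ$. Each cone contains at most $k$ contributing points, since the farthest one, $y$, has all the others within distance $\tau_{xy}$. Each sum therefore has at most $Ck$ nonzero terms, for $T$ and for $T'$. The bounds on $I_l$ finish the proof. ∎

### A.2. The nonlinear part

Define
$$\ell(x)=\mathbb ED_xS(\eta_{n-1}),\qquad \Delta(x,\eta)=D_xS(\eta)-\ell(x),$$
$$F=S(\eta_n)-\mathbb ES(\eta_n)-\sum_{i=1}^n\big(\ell(X_i)-P\ell\big).$$
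When $S=S_T$ we write $\ell_T,\Delta_T,F_T$.

For a function $Z$ of the sample, let $Z^{(i)}$ be its value when $X_i$ is replaced by an independent copy $X_i'$. Put $V(Z)=\sum_i\mathbb E[(Z-Z^{(i)})^2\mid X_1,\dots,X_n]$. By [15, Theorem 2],
$$\|Z-\mathbb EZ\|_q\le C\sqrt{q\,\|V(Z)\|_{q/2}},\qquad q\ge2.\tag{5}$$

**Lemma A.2.** *For $q\ge1$,*
$$\|nP\Delta(\cdot,\eta_{n-1})^2\|_q+\|V(F)\|_q\le C\rho^2(M+q).$$
*For $q\ge2$, $\ \|F\|_q\le C\rho\big(\sqrt{qM}+\min\{q,\sqrt{qn}\}\big)$.*

*Proof.* Divide by ρ, so that $|\Delta|\le C$. Let Π be a Poisson process with intensity $nP$. Wu's inequality [16, Proposition 3.1] states that if $|D_yZ|\le c_1$ and $n\int(D_yZ)^2P(dy)\le c_2$, then
$$\Pr(|Z-\mathbb EZ|>t)\le2\exp\left\{-\frac t{2c_1}\log\Big(1+\frac{c_1t}{c_2}\Big)\right\}.$$
By Lemma A.1 it applies to $Z=\Delta(x,\Pi)$ with $c_1=c_2=C/k$. Adding one random point changes the mean of Δ by at most $C/n$, so $|\mathbb EZ|\le Cn^{-1/2}$. Since $Z$ is bounded, we obtain
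$$\mathbb E\exp\{ck\,\Delta(x,\Pi)^2\}\le2.\tag{6}$$

Partition the torus into $O(M)$ cubes with side comparable to $r$. For the preimage $Q$ of a cube under $T$, we have $nP(Q)\le Ck$. Put
$$V_Q=\sum_{x\in\Pi\cap Q}\Delta(x,\Pi-x)^2,\qquad V_Q'=n\int_Q\Delta(x,\Pi)^2P(dx).$$
Fix a large constant $C_1$. If $\Pi(Q)\le C_1k$, convexity gives
$$e^{cV_Q/C_1}\le1+\frac1{C_1k}\sum_{x\in\Pi\cap Q}e^{ck\Delta(x,\Pi-x)^2}.$$
The right side has bounded mean, by the Mecke formula and (6). On the complementary event, use $V_Q\le C\Pi(Q)$ and $\mathbb E[e^{\Pi(Q)};\Pi(Q)>C_1k]\le1$. Thus $\mathbb Ee^{c'V_Q}\le C$ for some $c'>0$. Convexity and (6) give the same bound for $V_Q'$.

Both variables depend only on points mapped within $(2b+2)r$ of the cube. The cubes therefore split into a bounded number of families, with independence inside each family. Hölder's inequality gives
$$\mathbb E\exp\Big\{c''\sum_Q(V_Q+V_Q')\Big\}\le e^{CM}.$$
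Conditioning Π to have $n$ or $n-1$ points costs a factor $C\sqrt n\le e^{CM}$. Hence both $\sum_i\Delta(X_i,\eta_n-X_i)^2$ and $nP\Delta(\cdot,\eta_{n-1})^2$ have $L^q$ norm at most $C(M+q)$.

Finally,
$$F-F^{(i)}=\Delta(X_i,\eta_n-X_i)-\Delta(X_i',\eta_n-X_i),$$
and $|\Delta(x,\eta_n-X_i)-\Delta(x,\eta_{n-1})|\le C/k$. This proves the bound on $V(F)$. Also $V(F)\le Cn$ always. Now apply (5). ∎

### A.3. The linear part and the bias

Here we work with points of the torus drawn from a density $f$ with values in $[1/(2K),2K]$. Write $\ell_f(z)$ for the corresponding function ℓ, so that $\ell_T(x)=\ell_{f_T}(Tx)$. Put
$$e_f=\ell_f+\log f-\mu+1,\qquad J=2\lfloor\beta\rfloor+2>2\beta .$$

**Lemma A.3.**

*(a) $\|e_f-e_{f'}\|_\infty\le C\|f-f'\|_\infty$.*

*(b) If $r^J\|f\|_{C^J}\le c$, then $\|e_f\|_\infty\le C(r^J\|f\|_{C^J}+n^{-2})$.*

*(c) If $f\in\mathcal F$, then $\|e_f\|_\infty\le Cr^\gamma$, and the bias of $\hat H$ is $O(r^{2\beta}+n^{-2})$.*

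*Proof.* (a) Change the law of one point from $f$ to $f'$. The change in $\ell(z)$ is $\int(f'-f)(y)\,\mathbb ED_yD_zS\,dy$. By Lemma A.1 this is at most $C\|f-f'\|_\infty/n$ in absolute value. Sum over the $n-1$ points, and use the lower bound on the densities for the logarithms.

(b) Let $t_z(p)$ be the radius of the ball about $z$ with mass $p$. Let $B_{j:\nu}$ be the $j$-th smallest of ν independent uniform variables. Define
$$\zeta(z,p)=\log\big(c_d\bar t_z(p)^d\big)-\int f(y)\,1\{|y-z|\le t_y(p)\}\,\partial_p\log\big(\bar t_y(p)^d\big)\,dy .$$
Take expectations in (4), and substitute the mass of the ball for $t$ in $I_1$. Since $G_1(j-1)=-w_j$, and $\nu\Pr(\mathrm{Bin}(\nu-1,p)=j-1)$ is the density of $B_{j:\nu}$, we get
$$\mathbb ED_zS(\eta_\nu)=\sum_jw_j\,\mathbb E\,\zeta(z,B_{j:\nu}).\tag{7}$$

Let $\mathcal I=[r^d/8,4r^d]$. For $p\in\mathcal I$, all radii $t_y(p)$ lie in $[2ar,br/2]$. Binomial tail bounds give
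$$\Pr(B_{j:n-1}\notin\mathcal I)\le2e^{-ck},\qquad k/2\le j\le k+1.\tag{8}$$
For all $p$, we have $\zeta=O(\log n)$.

Put $\Lambda=\|f\|_{C^J}^{1/J}$. By interpolation, derivatives of $f$ of order $i\le J$ are $O(\Lambda^i)$. So the Taylor polynomial π of degree $J-1$ of $y\mapsto f(z+y/\Lambda)$ has bounded coefficients. For $p\in\mathcal I$, set $h=\Lambda p^{1/d}$ and magnify space about $z$ by $p^{-1/d}$. Then $\zeta(z,p)-\log p$ becomes the unclipped value of $\zeta(0,1)$ for the density $\pi(hy)(1+O(h^J))$. Only a bounded set of $y$ is involved.

Removing a factor $1+O(\epsilon)$ from this density changes ζ by $O(\epsilon)$. Indeed, the radii change by factors $1+O(\epsilon)$. So do the derivatives $\partial_p\log t_y^d=d/(t_y\int_{\partial B(y,t_y)}f)$. The region $\{|y|\le t_y\}$ changes by a set of volume $O(\epsilon)$, because for the density $\pi(hy)$ the radius $t_y$ has gradient $O(h)$ in $y$.

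For the density $\pi(hy)$, the implicit function theorem shows that the radii and the boundary of this region are smooth in $h$ near zero, with uniform bounds. Thus $\zeta(0,1)$ is smooth in $h$. It is even, by the reflection $y\mapsto-y$, and it equals $-\log f(z)-1$ at $h=0$. Therefore, for $p\in\mathcal I$,
$$\zeta(z,p)=\log p-\log f(z)-1+\sum_{l=1}^{\lfloor\beta\rfloor}b_l(z)\Lambda^{2l}p^{2l/d}+O((\Lambda r)^J),$$
with bounded $b_l$.

Insert this in (7) with $\nu=n-1$. By (8) and Cauchy–Schwarz, values outside $\mathcal I$ contribute $O(n^{-2})$. We have $\mathbb E\log B_{j:n-1}=\psi(j)-\psi(n)$. Also $\mathbb EB_{j:n-1}^{2l/d}$ equals $\Gamma(j+2l/d)/\Gamma(j)$ times a factor free of $j$. Condition (W) now gives (b).

For later use, the same comparison with the constant density $f(z)$ shows that for $f\in\mathcal F$ and $k/2\le j\le k+1$,
$$\zeta_j(z):=\mathbb E\zeta(z,B_{j:n-1})=\psi(j)-\psi(n)-\log f(z)-1+O(r^\gamma).\tag{9}$$

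(c) Convolve $f$ with a smooth kernel of high order and bandwidth σ. The result $f_\sigma$ satisfies
$$\|f_\sigma-f\|_\infty\le C\sigma^\beta,\qquad \|f_\sigma\|_{C^J}\le C\sigma^{\beta-J}.$$
For σ below a constant $\sigma_0$, it is a density with values in $[1/(2K),2K]$. Parts (a) and (b) with $\sigma=r$ give the bound on $e_f$.

Let $\mathcal B(f)=\mathbb E_fS(\eta_n)/n-\mu+\int f\log f$ be the bias. If $\int v=0$, differentiating the product density gives
$$\frac d{dt}\mathcal B(f+tv)=\int e_{f+tv}\,v .$$
At the uniform density, $\mathcal B=O(n^{-2})$ by (8). Join the uniform density to $f$ by segments through the densities $f_\sigma$, with $\sigma=2^ir\le\sigma_0$ taken in decreasing order.

By (b), the first segment contributes $O(r^J+n^{-2})$. The segment from $f_{2\sigma}$ to $f_\sigma$ contributes at most $C\sigma^\beta(r^J\sigma^{\beta-J}+n^{-2})$. By (a) and (b), the segment from $f_r$ to $f$ contributes $O(r^{2\beta}+n^{-2})$. Since $J>2\beta$, the total is $O(r^{2\beta}+n^{-2})$. ∎

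### A.4. Completion of the proofs

Put $e_T=e_{f_T}\circ T$. By Lemma A.3(c), uniformly in $T$,
$$\hat H(T)-H^*(T)=\frac{F_T}n+\frac1n\sum_i\big(e_T(X_i)-Pe_T\big)+O(r^{2\beta}+n^{-2}).\tag{10}$$

We have $\|e_T\|_\infty\le Cr^\gamma$. Translation invariance, Lemma A.3(a) and (A) give $\|e_T-e_{T'}\|_\infty\le C\|T-T'\|^\gamma$. Hoeffding's inequality and Dudley's bound [17, Corollary 2.2.8] then bound the expected supremum of the middle term by $CA_3/\sqrt n$.

For the first term, take minimal $2^{-l}r$-nets for $l\ge0$. Link each point of level $l\ge1$ to a nearest point of level $l-1$. Apply Lemma A.2 with $q=q_l=2\mathcal E(2^{-l}r)$ to the links of level $l$, and to the points of level zero. The expected maximum of at most $e^q$ variables is at most $e$ times their largest $L^q$ norm. Since $F_T$ is continuous in $T$,
$$\mathbb E\sup_T|F_T|\le C\sum_{l\ge0}2^{-l}\big(\sqrt{q_lM}+\min\{q_l,\sqrt{nq_l}\}\big)\le C(A_1\sqrt M+A_2).$$
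This proves the inequality in Theorem 3.1.

By (8), for a fixed $T$ all distances used lie in $[2ar,br/2]$, except with probability $2n^2e^{-ck}$. If this holds on an $(ar/4)$-net, no clipping occurs for any $T$. Since $\mathcal E(ar/4)\le CA_1^2$, a union bound completes Theorem 3.1.

Under the conditions of Theorem 3.2, $A_3\to0$, so $\sqrt n\sup_T|\hat H-H^*|\to0$ in mean. The map $T\mapsto\log f_T\circ T$ is γ-Hölder in supremum norm. Its range therefore has a finite bracketing integral and is Donsker [17, Section 2.5.2]. This gives (2), with uniformly continuous limit paths. Clipping is inactive with probability tending to one. ∎

## APPENDIX B. PROOF OF THEOREM 4.1

### B.1. Upper bounds

In (a), $\beta>(d+\alpha)/4$ and (3) imply $\alpha<2\gamma$, and the stated range of $k$ is nonempty. In that range,
$$n^{-1/(d+\alpha)}\ll r\ll n^{-1/(4\beta)}.$$
By (1), every term in Theorem 3.1 is $o(n^{-1/2})$. For $A_2$ with $\alpha\ge1$, this uses $\frac1{d+\alpha}+\frac12-\frac1\alpha<0$, which is (3).

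In (b), $k$ is a positive power of $n$ and $r\asymp n^{-2/(4\beta+d+\alpha)}$. By (1), the four terms are $O(r^{2\beta}+n^{-1/2})$. Dudley's bound gives $\mathbb E\sup_T|H^*-H|=O(n^{-1/2})$.

### B.2. A random warp

We need a warp that hides high frequencies of the noise density. Randomizing it at every scale avoids a logarithmic loss.

**Lemma B.1.** *Let $U$ have a density bounded by $K$. For small $h>0$, there is a random real function $g$ in the unit ball of $C^s$ with the following property. For every fixed measurable real $g'$ and every $|t|\ge1/(8h)$, the variable*
$$\Psi(t)=\int e^{2\pi it(g-g')(u)}P_U(du)$$
*satisfies $\mathbb E\exp\{ch^{-\alpha}|\Psi(t)|^2\}\le2$.*

*Proof.* Let φ be smooth, equal to one on $[0,1]^m$, and supported in $[-1,2]^m$. For a small constant $c_1$, let $L$ be the largest power of two with $c_1L^{-s}\ge2^{m+1}h$. Then $L^m\asymp h^{-\alpha}$.

For $0\le j\le\log_2L$, put $L_j=2^{-j}L$ and $a_j=c_12^{-js/2}L_j^{-s}$. Define
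$$g(u)=\sum_ja_j\sum_{l\in\{0,\dots,L_j-1\}^m}\omega_{j,l}\,\varphi(L_ju-l),$$
where the $\omega_{j,l}$ are independent and uniform on $[-1,1]$. Layer $j$ has $C^s$ norm at most $Cc_12^{-js/2}$, so $g$ lies in the unit ball.

At each $u$, some bump in each layer equals one. Averaging over layer $j$ therefore replaces its factor in the integrand by a number of modulus at most $(2\pi|t|a_j)^{-1}\le2^{-m}$. In particular $|\mathbb E\Psi(t)|\le L^{-m}$.

Reveal the coefficients one at a time, in decreasing order of $j$. A coefficient in layer $j$ affects a set of probability at most $CL_j^{-m}$. When it is revealed, the $j$ finer layers are still averaged out. The martingale increment is thus at most $CL_j^{-m}2^{-mj}=CL^{-m}$. There are at most $2L^m$ increments. Azuma's inequality for the real and imaginary parts gives the claim. ∎

### B.3. Lower bounds

Assume $\alpha\le d$. We use the second moment method for mixtures [10, 18]. Let $h\asymp n^{-2/(4\beta+d+\alpha)}$ be the reciprocal of an integer, and let $\tau=c_0h^\beta$ with $c_0$ small.

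Fix a smooth, even, nonzero function $\chi:\mathbb R^d\to[0,1]$ supported in $\{|\xi_1|\ge1/8,\ |\xi|_\infty\le1/4\}$. Let σ be a vector of independent random signs indexed by the grid of mesh $h$ in $\mathbb T^d$. Let $\hat\sigma$ be its unitary discrete Fourier transform, and put
$$\phi_\sigma(z)=h^{d/2}\sum_{\xi\in\mathbb Z^d}\chi(h\xi)\,\hat\sigma(\xi)\,e^{2\pi i\xi\cdot z}.$$
By Poisson summation, this is a signed sum of grid translates of a real Schwartz function at scale $h$. Hence $\|\phi_\sigma\|_\infty\le C$ and $\|\phi_\sigma\|_{C^\beta}\le Ch^{-\beta}$. Its integral is zero, so $1+\tau\phi_\sigma\in\mathcal F$. The quadratic form $\int\phi_\sigma^2$ has mean tending to $\int\chi^2$ and variance $O(h^d)$.

Under $P_0$, let $(U,Y)$ be uniform. Then $H\equiv H^*\equiv0$. Under $P_{\sigma,g}$, let $(U,Y)$ have density $1+\tau\phi_\sigma(y-g(u)\mathbf e_1)$, where $g$ comes from Lemma B.1 and $\mathbf e_1$ is the first coordinate vector.

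At $T=T_{g\mathbf e_1}$, we have $H(T)\le-c\tau^2\int\phi_\sigma^2$. The standard deviation of $H^*(T)$ is $O(\tau/\sqrt n)=o(\tau^2)$. So, under the mixture over $(\sigma,g)$, with probability tending to one,
$$\inf_TH(T)\le-c\tau^2\quad\text{and}\quad\inf_TH^*(T)\le-c\tau^2.\tag{11}$$

Let $\mathcal L$ be the likelihood ratio of the mixture of the $P_{\sigma,g}^n$ to $P_0^n$. With an independent copy $(\sigma',g')$,
$$\mathbb E_0\mathcal L^2\le\mathbb E\exp\Big\{n\tau^2\!\iint\phi_\sigma(y-g(u)\mathbf e_1)\,\phi_{\sigma'}(y-g'(u)\mathbf e_1)\,dy\,du\Big\}=\mathbb E\,e^{\sigma^\top W\sigma'}.$$
By Parseval's identity, the nonzero singular values of the real matrix $W$ are among the numbers $n\tau^2h^d\chi(h\xi)^2|\Psi(\xi_1)|$. Our choices give $n^2\tau^4h^d\le Cc_0^4h^{-\alpha}$. Therefore
$$\|W\|_{\rm op}^2\le Cc_0^4h^{d-\alpha}\le\tfrac12,\qquad \|W\|_{\rm HS}^2\le Cc_0^4h^{-\alpha}\operatorname*{avg}_{\xi:\,\chi(h\xi)\ne0}|\Psi(\xi_1)|^2 .$$

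Since $\cosh x\le e^{x^2/2}$, replacing each sign vector by a standard Gaussian vector can only increase the expectation. Thus
$$\mathbb E_{\sigma,\sigma'}e^{\sigma^\top W\sigma'}\le\det(I-WW^\top)^{-1/2}\le e^{\|W\|_{\rm HS}^2}.$$
Jensen's inequality and Lemma B.1 now give $\mathbb E_0\mathcal L^2\le2^{Cc_0^4}$. For small $c_0$, the total variation distance is at most $1/10$.

An estimator of $\inf H$ or of $\inf H^*$ defines a test by thresholding at $-c\tau^2/2$. By (11), under some law in $\mathcal P$ its error is at least $c\tau^2/2$ with probability at least $1/3$. Here $\tau^2\asymp n^{-4\beta/(4\beta+d+\alpha)}$.

If $\beta\le(d+\alpha)/4$, then $\tau^2\ge cn^{-1/2}$. Applying the bound to $\inf\tilde H$ shows that no estimator matches the oracle. This completes (a).

For (b), only the term $n^{-1/2}$ remains. Let $Y$ be independent of $U$, with density $1+t\cos2\pi y_1$. By concavity, $\inf H$ is the entropy of $Y$. Its derivative in $t$ is nonzero at a small fixed $t_0>0$. The laws at $t_0$ and $t_0+c/\sqrt n$ have $n$-sample Kullback–Leibler divergence $O(c^2)$. The two-point bound finishes the proof. ∎

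## APPENDIX C. PROOF OF THEOREM 4.2

### C.1. Transformations with few common neighbors

**Lemma C.1.** *Assume (A) and (W). There are $\delta,c,C>0$ with the following property. Let $\mathcal T_0\subset\mathcal T$ be finite, with $2\le N:=\log|\mathcal T_0|\le c\min(k,M)$. Suppose that for distinct $T,T'\in\mathcal T_0$ and independent readings $X,X'$,*
$$\Pr(X\sim_TX',\ X\sim_{T'}X')\le\delta r^d.\tag{12}$$
*Then, with probability at least $1-C/N$, both $\max_{\mathcal T_0}F_T\ge c\sqrt{NM}$ and $\min_{\mathcal T_0}F_T\le-c\sqrt{NM}$.*

*Proof. Step 1: separation.* Put $\kappa_T(x,x')=\mathbb ED_xD_{x'}S_T(\eta_{n-2})$. Deleting one of $n-1$ uniform variables at random moves the $j$-th order statistic to the next one with probability $j/(n-1)$. By (7),
$$\int\kappa_T(x,x')P(dx')=\frac1{n-1}\sum_jjw_j\big(\zeta_j(Tx)-\zeta_{j+1}(Tx)\big)=\frac{-1+O(r^\gamma)}{n-1}.$$
The last step uses (9), the identity $\psi(j+1)-\psi(j)=1/j$, and summation by parts for the error term. The sequence $jw_j$ has bounded total variation by (W).

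The support of $\kappa_T$ has probability $O(r^d)$. Cauchy–Schwarz therefore gives $\mathbb E\kappa_T^2\ge cM/n^2$. By Lemma A.1 and (12), $|\mathbb E\kappa_T\kappa_{T'}|\le C\delta M/n^2$.

The second Hoeffding projection of $F_T$ has as its kernel $\kappa_T$ centered in each variable. This centering changes $\kappa_T$ by $O(1/n)$. For small δ and large $n$, orthogonality of the Hoeffding decomposition gives
$$\operatorname{Var}(F_T-F_{T'})\ge cM .$$
Let $(Z_T)$ be a centered Gaussian vector with the covariance of $(F_T)$. Sudakov's minoration yields
$$\mathbb E\max_TZ_T\ge c\sqrt{NM}.\tag{13}$$

*Step 2: conditional covariances.* Let
$$h_j^T(x)=\mathbb E[\Delta_T(x,\eta_n-X_j)\mid X_1,\dots,X_{j-1}].$$
The martingale differences of $F_T$ are $h_j^T(X_j)-Ph_j^T$, and they are bounded by $C$. Their conditional covariances are $v_j(T,T')=\operatorname{Cov}_P(h_j^T,h_j^{T'})$. By Jensen's inequality and Lemma A.2, $\|P(h_j^T)^2\|_N\le C/k$. Hence
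$$\sum_j\mathbb E\max_Tv_j(T,T)\le CM.\tag{14}$$

Resampling $X_i$ changes $h_j^T(x)$ by at most $Ck^{-1}(1\{x\sim_TX_i\}+1\{x\sim_TX_i'\})$. Put $\nu_T=\sup_x\#\{i:X_i\sim_Tx\}$. Expand the change in $v_j$ bilinearly and apply Cauchy–Schwarz on these neighborhoods. This gives
$$V(v_j(T,T'))\le\frac C{nk}\Big\{(\nu_T+k)P(h_j^{T'})^2+(\nu_{T'}+k)P(h_j^T)^2+\frac1k\Big\}.$$
Binomial tails over $O(M)$ cubes give $\|\nu_T\|_N\le C(k+N+\log n)\le Ck$. So the right side has $L^{N/2}$ norm at most $C/(nk)$. Apply (5) with $q=N$ and take the maximum over $e^{2N}$ pairs:
$$\sum_j\mathbb E\max_{T,T'}|v_j(T,T')-\mathbb Ev_j(T,T')|\le C\sqrt{NM}.\tag{15}$$

*Step 3: comparison.* We use Lindeberg replacement with a smooth maximum, as in [19, 20]. For $0<\lambda\le1$, let $\Phi(y)=\lambda^{-1}\log\sum_Te^{\lambda y_T}$. Then $0\le\Phi(y)-\max_Ty_T\le N/\lambda$.

Let $\langle\cdot\rangle$ denote averaging over $T$ with weights proportional to $e^{\lambda y_T}$. Taylor's theorem gives
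$$\Phi(y+z)=\Phi(y)+\langle z\rangle+\frac\lambda2\big(\langle z^2\rangle-\langle z\rangle^2\big)+O\big(\lambda^2\langle|z|^3e^{2\lambda|z|}\rangle\big).$$
Indeed, the third derivative along the segment is at most $8\lambda^2\langle|z|^3e^{\lambda|z|}\rangle\langle e^{\lambda|z|}\rangle$, and both integrands increase with $|z|$.

Replace the martingale differences, from last to first, by independent centered Gaussian vectors with covariances $\mathbb Ev_j$. At step $j$, the weights depend only on $X_1,\dots,X_{j-1}$ and on the later Gaussian vectors. The linear terms therefore have mean zero. The quadratic terms are controlled by (15). The remainders are controlled by (14), since the differences are bounded and the Gaussian coordinates have variance $O(1/k)$. Thus
$$\big|\mathbb E\max_TF_T-\mathbb E\max_TZ_T\big|\le C\big(N/\lambda+\lambda\sqrt{NM}+\lambda^2M\big).$$
With $\lambda=(N/M)^{1/3}$, this is at most $C(N/M)^{1/6}\sqrt{NM}$. If $N/M$ is small enough, (13) gives $\mathbb E\max_TF_T\ge c\sqrt{NM}$.

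Apply the one-sided Efron–Stein inequality at a maximizing $T$. With Lemma A.2, it gives
$$\operatorname{Var}(\max_TF_T)\le\mathbb E\max_TV(F_T)\le CM .$$
Chebyshev's inequality proves the claim for the maximum. The same argument applies to $-F_T$. ∎

### C.2. Completion of the proof

Sufficiency follows from Theorem 3.2. In (a), $A_1^2$ and $A_2$ are $O(\log n)$. In (b), the conditions were checked in B.1.

For necessity, pass to a subsequence on which the ratio in the theorem is bounded. Then $M\ge ck$. We construct sets of transformations that satisfy (12), have diameter $O(\sqrt r)$, and have log cardinality at least $ck$.

For two warps with $\|g-g'\|_\infty=O(\sqrt r)$, put $\Xi=(g-g')(U)-(g-g')(U')$. The event in (12) implies $|\Xi|\le(4b+4)r$. Given $U$ and $U'$, that event has probability at most $Cr^d$. So (12) holds once $\Pr(|\Xi|\le(4b+4)r)$ is below a small constant.

In (a), this probability is at most $Cr/|\theta-\theta'|$, because $U$ has a bounded density on the cube. Take a maximal $Qr$-separated set of parameters in the ball of radius $\sqrt r$, where $Q$ is a large constant. Its log cardinality is at least $c\log n\ge c'k$.

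In (b), draw $g,g'$ independently from Lemma B.1 with $h=Qr$, and use the warps $g\mathbf e_1$ and $g'\mathbf e_1$. The characteristic function of Ξ at $2\pi t$ is $|\Psi(t)|^2$. Esseen's concentration inequality gives
$$\Pr\big(|\Xi|\le(4b+4)r\mid g,g'\big)\le Cr\int_{|t|\le1/r}|\Psi(t)|^2dt\le\frac CQ+C\operatorname*{avg}_{1/(8h)\le|t|\le1/r}|\Psi(t)|^2 .$$
By Jensen's inequality and Lemma B.1, the average exceeds $1/Q$ with probability at most $2\exp(-ch^{-\alpha}/Q)$. Fix $Q$ large. A union bound produces $\lfloor\exp(cr^{-\alpha})\rfloor$ warps for which the displayed probability is at most $C/Q$ for every pair.

The Hölder ball is covered by $\exp(Cr^{-\alpha/2})$ balls of radius $\sqrt r$. One of them contains at least $\exp(c'r^{-\alpha})$ of these warps. Along our subsequence $r^{-\alpha}\ge ck$, as required.

In either case, thin the set until $N\asymp k$ and Lemma C.1 applies. Then $N\to\infty$ and $\sqrt{NM}\asymp\sqrt n$. The last two terms of (10) are uniformly $o_P(n^{-1/2})$. Hence the oscillation of $\sqrt n(\hat H-H^*)$ on $\mathcal T_0$ exceeds a positive constant with probability tending to one.

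The diameter of $\mathcal T_0$ tends to zero, so the oscillation of the oracle process $\sqrt n(H^*-H)$ on it is $o_P(1)$. If (2) held, the same would be true of $\sqrt n(\hat H-H)$. This is a contradiction. ∎
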